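\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\FIN}{\hfill$\bullet$\par\vspace{4mm}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\rk}{\mathrm{rk}}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemm}[Prop]{Lemma}
\newtheorem{Theo}[Prop]{Theorem}

\begin{document}

\title{The sample size needed to assess almost stochastic order among several distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider distributions on the real line indexed by a finite partially ordered set of treatments, and let $\pi$ be the least fraction that must be trimmed from each of them to obtain a stochastically ordered family. We give a formula for $\pi$ and study its estimation from independent samples of a common size $n$. For every partial order the minimax error is, up to universal constants, $\min(1,\sqrt{\log(1+\calC)/n})$, where $\calC$ is the number of chains with at least two elements. The same quantity is the order of the smallest $\pi_0$ for which a test of $H_0:\pi\geq\pi_0$ can have nontrivial power against all ordered families. The empirical index attains this rate, with confidence bounds valid for all distributions and sample sizes. The lower bound loses no logarithmic factor. It comes from a multiscale construction that doubles the number of matched moments at each scale. We also identify the least favorable law of the empirical index. For a fixed number of totally ordered treatments, its limit is the largest eigenvalue of a Gaussian Hermitian matrix.
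\end{abstract}

\section{Introduction}

Let $V$ be a set of $k\geq 2$ treatments, and let $P_v$ be the law on the real line of the response to $v\in V$, with distribution function (d.f.) $F_v$. As usual, $F\leq_{st}G$ means that $F(x)\geq G(x)$ for all $x$. The design of an experiment often suggests a strict partial order $\prec$ on $V$. Increasing doses give a total order, several treatments may be compared with a control, and a factorial design gives a product order. We call the family $\bF=(F_v)_{v\in V}$ \emph{ordered} if $F_u\leq_{st}F_v$ whenever $u\prec v$. Treatments comparable to no other play no role, and we assume that there are none.

Already for two treatments, data cannot guarantee that $\bF$ is ordered: no test of the null hypothesis that order fails beats the test that ignores the data (see \cite{Berger} and \cite{Alv}). A feasible goal is to guarantee that order holds after trimming a small fraction $\pi$ from each distribution, that is,
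\begin{equation}\label{model}
F_v=(1-\pi)\tilde F_v+\pi H_v,\quad v\in V,\qquad\mbox{for some d.f.'s } \tilde F_v,H_v \mbox{ with } (\tilde F_v)_{v\in V}\mbox{ ordered.}
\end{equation}
We write $\pi(\bF)$ for the least $\pi\in[0,1]$ for which (\ref{model}) holds.

For $k=2$ this index was introduced by \'Alvarez-Esteban, del Barrio, Cuesta-Albertos and Matr\'an \cite{Alv}. They showed that it equals $\sup_x(F_2(x)-F_1(x))$, and that $H_0:\pi(\bF)\geq\pi_0$ can be tested with precision $n^{-1/2}$. Del Barrio, Cuesta-Albertos and Matr\'an \cite{dBCM}, whose work is our starting point, computed the $L_2$-Wasserstein distance between the pairs of $\pi$-trimmings and the ordered pairs. That distance vanishes exactly when (\ref{model}) holds. Both results use the fact that the best trimming removes the upper tail of one law and the lower tail of the other. No such recipe exists for a treatment that must dominate some treatments and be dominated by others.

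Later transportation approaches to almost stochastic order allow multivariate or abstract responses (see \cite{KS}, \cite{Rioux} and \cite{MW}), and compare two laws at a time. Classical $k$-sample inference, as in \cite{EM}, works under exact order. Pairwise comparisons do not suffice to assess (\ref{model}): all the pairwise indices can be as small as $1/(k-1)$ while $\pi(\bF)=1$.

In this work we find how many observations are needed to guarantee almost stochastic order, for every finite partial order. The answer depends on a single number. Let $\calC$ be the number of chains $v_1\prec\cdots\prec v_\ell$ with $\ell\geq2$, and put
$$\Lambda=\log(1+\calC).$$
With independent samples of common size $n$, the minimax error for estimating $\pi(\bF)$ is $\min(1,\sqrt{\Lambda/n})$, up to universal constants (Theorem \ref{main}). For fixed error probabilities and small $\pi_0$, order $\Lambda/\pi_0^2$ observations per treatment are necessary and sufficient to reject $\pi(\bF)\geq\pi_0$ whenever $\bF$ is ordered. Here $\Lambda$ is $\log k$ for comparisons with a control, but it is of order $k$ for increasing doses.

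The empirical index attains the rate, and the main difficulty is the lower bound. For nonsmooth functionals of many parameters, polynomial approximation often improves on the plug-in estimator by a logarithmic factor, and lower bounds based on moment matching contain that factor (see \cite{LNS} and \cite{CL}). Moreover, a violation of order turns out to be a path of anomalies in a planar array. In Gaussian noise with zero background, such a path is detectable at any fixed signal strength once the array is large (see \cite{ACHZ} and \cite{CZ}). Both facts suggest that the empirical index could be improved by an unbounded factor. We show that it cannot. Small perturbations of the background, compatible with exact order, can be arranged scale by scale so that they hide a path of fixed strength (Theorem \ref{hidden}).

Section 2 gives the formula for the index, the least favorable law of its empirical version, finite sample bounds and the minimax theorem, followed by examples. The Appendix contains the proof of the lower bound.

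\section{Main results}

We begin with a formula for the index. A \emph{cut} consists of a chain $v_1\prec\cdots\prec v_\ell$, $\ell\geq1$, and points $-\infty=t_0\leq t_1\leq\cdots\leq t_\ell=\infty$. Its \emph{mass} is
\begin{equation}\label{mass}
\sum_{i=1}^{\ell}P_{v_i}(t_{i-1},t_i]=1-\sum_{i=1}^{\ell-1}\big(F_{v_{i+1}}(t_i)-F_{v_i}(t_i)\big).
\end{equation}
Since empty intervals are allowed, any cut can be extended to a maximal chain without changing its mass.

\begin{Prop}\label{formula}
For arbitrary d.f.'s, $1-\pi(\bF)$ is the infimum of the masses of all cuts. It is also the maximum of $\Prob(X_u\leq X_v\mbox{ for all }u\prec v)$ over all random vectors $(X_v)_{v\in V}$ with marginals $P_v$.
\end{Prop}

\noindent\textbf{Proof.} Call the infimum $1-D$. If $x_1\leq\cdots\leq x_\ell$, the first $i$ with $x_i\leq t_i$ satisfies $x_i\in(t_{i-1},t_i]$. Hence the probability in the statement is at most $1-D$. Under (\ref{model}) it can be made at least $1-\pi$: with probability $1-\pi$ take $X_v=\tilde F_v^{-1}(U)$ for all $v$, where $\tilde F_v^{-1}$ is the quantile function and $U$ is a common uniform variable, and otherwise sample from the $H_v$. It remains to prove (\ref{model}) for $\pi=D$. We may assume $D<1$.

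Let $G_v(t)$ be the infimum of $\sum_{i\leq\ell}P_{v_i}(t_{i-1},t_i]$ over chains ending at $v_\ell=v$ and points $-\infty=t_0\leq\cdots\leq t_\ell=t$. Replacing each $t_i$ by $\min(t_i,t')$, for $t'<t$, shows that $G_v$ is nondecreasing. Appending $v$ with an empty interval shows that $G_v\leq G_u$ if $u\prec v$. Also,
$$F_v(t)-G_v(t)=\sup\Big\{\sum_{i<\ell}\big(F_{v_{i+1}}(t_i)-F_{v_i}(t_i)\big):\ v_\ell=v,\ t_{\ell-1}\leq t\Big\}$$
is nondecreasing with values in $[0,D]$. As $G_v$ and $F_v-G_v$ are nonnegative, nondecreasing and add up to $F_v$, both are right continuous and vanish at $-\infty$. Thus the functions $\tilde F_v=\min(G_v,1-D)/(1-D)$ form an ordered family of d.f.'s, and $F_v-(1-D)\tilde F_v=(F_v-G_v)+(G_v-1+D)_+$ is nondecreasing. \FIN

For a total order, the \emph{largest} mass of a cut is, up to normalization, the generalized Youden index of diagnostic testing \cite{NAY}. To see that the smallest mass is not controlled by pairs, let $V=\{1\prec\cdots\prec k\}$ and let $P_i$ be uniform on $\{1,\ldots,k\}\setminus\{i\}$. Any two d.f.'s differ by at most $1/(k-1)$. However, the cut with $t_i=i$, $1\le i<k$, has mass zero, so $\pi(\bF)=1$.

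From now on we observe independent i.i.d. samples of size $n$ from each $F_v$, and $\hat\pi_n$ is the index of the family of empirical d.f.'s. For $\pi\in[0,1]$, let $\bF^\pi$ be the family with
$$P_v=(1-\pi)U(0,1)+\pi U(1,2)\ \mbox{ if $v$ is minimal},\qquad P_v=(1-\pi)U(0,1)+\pi U(-1,0)\ \mbox{ otherwise}.$$

\begin{Theo}\label{least}
We have $\pi(\bF^\pi)=\pi$. For every $n$, every $x$ and every $\bF$ with $\pi(\bF)\leq\pi$,
$$\Prob_{\bF}(\hat\pi_n>x)\leq\Prob_{\bF^\pi}(\hat\pi_n>x).$$
If the order is total, $k$ and $\pi$ are fixed and $n\to\infty$, then under $\bF^\pi$
$$\sqrt n\,(\hat\pi_n-\pi)\to_w\sqrt{1-\pi}\,\lambda_{\max}(\mathbb H_\pi).$$
Here $\mathbb H_\pi$ is a $k\times k$ Hermitian matrix whose entries on and above the diagonal are independent, $N(0,\pi)$ on the diagonal and standard complex Gaussian above it.
\end{Theo}

\noindent\textbf{Proof.} For finite samples $\mathbf X=(\mathbf X_v)_{v\in V}$, let $M(\mathbf X)$ be the minimum over all cuts of the total number of observations of $\mathbf X_{v_i}$ in $(t_{i-1},t_i]$, $i\leq\ell$. Adding observations cannot decrease $M$. For our data, Proposition \ref{formula} gives $M(\mathbf X)=n(1-\hat\pi_n)$.

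If $\pi(\bF)\leq\pi$, then (\ref{model}) holds at level $\pi$. So we may assume that $\mathbf X_v$ contains $\tilde F_v^{-1}(\mathbf U_v)$, where the $\mathbf U_v$ are independent $U(0,1)$ samples of independent Binomial$(n,1-\pi)$ sizes. Given a cut, put $s_0=0$ and $s_i=\max_{j\leq i}\tilde F_{v_j}(t_j)$. Then $s_\ell=1$ and $s_{i-1}\geq\tilde F_{v_i}(t_{i-1})$. Hence $U\in(s_{i-1},s_i]$ implies $\tilde F_{v_i}^{-1}(U)\in(t_{i-1},t_i]$, and
\begin{equation}\label{domination}
n(1-\hat\pi_n)\geq M(\mathbf U).
\end{equation}
Under $\bF^\pi$, a cut on a maximal chain with $t_1,\ldots,t_{\ell-1}\in[0,1]$ has mass $1-\pi$ and counts no contaminating observation. Thus $\pi(\bF^\pi)=\pi$, and (\ref{domination}) is an equality for this family. This proves the first two claims.

For a total order, write $\mathcal L(f)=\sup\sum_{i\leq k}(f_i(t_i)-f_i(t_{i-1}))$, the supremum being over $0=t_0\leq\cdots\leq t_k=1$. Under $\bF^\pi$ we have $\sqrt n(\hat\pi_n-\pi)=\mathcal L(f)$, with $f_i(t)=\sqrt n\,((1-\pi)t-\#(\mathbf U_i\cap(0,t])/n)$. By Donsker's theorem this converges weakly to $\sqrt{1-\pi}\,\mathcal L(B^0(t)+\sqrt\pi\,Zt)$, where $B^0$ consists of $k$ independent Brownian bridges and $Z$ is an independent standard normal vector.

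For a standard Brownian motion $B$ in $\mathbb R^k$, the pairs $(\mathcal L(B),B(1))$ and $(\lambda_{\max}(\mathbb H_1),\mathrm{diag}\,\mathbb H_1)$ have the same law. The identity for the first coordinates is due to \cite{Bar} and \cite{GTW}. The joint identity is part of the description in \cite{BGH} of the eigenvalues of all the leading minors, whose traces correspond to the sums $B_1(1)+\cdots+B_j(1)$. Conditioning on $B(1)=z$ shows that $\mathcal L(B^0(t)+zt)$ has the law of $\lambda_{\max}(\mathbb H_0+\mathrm{diag}\,z)$ for almost every $z$, hence for every $z$ by continuity. Take $z=\sqrt\pi Z$. \FIN

For $k=2$ and $\pi=0$ the limit is the modulus of a complex Gaussian variable, which is Smirnov's law. For $k=2$ and general $\pi$ it is a matrix form of the least favorable limit in \cite[Section 3]{Alv}. For any order, simulation under $\bF^\pi$ gives exact critical values for testing (\ref{model}).

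We next give explicit bounds. Let $h$ be the number of elements of a longest chain, and $m$ the number of maximal chains.

\begin{Theo}\label{deviation}
For every $\bF$, $n\geq1$ and $x>0$, writing $\pi=\pi(\bF)$,
\begin{eqnarray}
\Prob_{\bF}\big(\hat\pi_n<\pi-\sqrt{2x/n}\big)&\leq&e^{-x},\label{lowertail}\\
\Prob_{\bF}\Big(\hat\pi_n>\pi+\sqrt{(1-\pi)/n}\,\big(2\sqrt h+7\sqrt x\big)\Big)&\leq&2(k+m)e^{-x}.\label{uppertail}
\end{eqnarray}
\end{Theo}

\noindent\textbf{Proof.} Put $\nu=n(1-\pi)$. If $S$ has mean $\mu$ and is Poisson or a sum of independent Bernoulli variables, Chernoff's bounds give
$$\Prob(S\geq\mu+t)\leq e^{-t^2/(2(\mu+t))},\qquad\Prob(S\leq\mu-t)\leq e^{-t^2/(2\mu)}.$$
The event in (\ref{lowertail}) is $M(\mathbf X)>\nu+\sqrt{2nx}$, which is empty unless $\nu+\sqrt{2nx}<n$. The variable $M(\mathbf X)$ is at most the count on any fixed cut. This count is a sum of independent Bernoulli variables whose mean can be taken arbitrarily close to $\nu$. The first Chernoff bound gives (\ref{lowertail}).

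For (\ref{uppertail}) we compare with a stationary queueing system, a standard device for increasing subsequences (see e.g. \cite{Gerin}). Put
$$y=\sqrt h+\sqrt x,\qquad \nu'=\nu-2\sqrt{2\nu x},\qquad u=\nu'-y\sqrt{\nu'}.$$
If $\nu'\leq0$ or $u\leq0$, the threshold in (\ref{uppertail}) is at least 1 and there is nothing to prove. Otherwise, realize $\mathbf U_v$ and a uniform sample $\mathbf U'_v$ of Poisson$(\nu')$ size as initial segments of one i.i.d. sequence, independently for each $v$. Outside an event of probability $2ke^{-x}$ we have $\mathbf U'_v\subset\mathbf U_v$ for all $v$.

Fix a maximal chain $v_1\prec\cdots\prec v_\ell$. Consider $\ell$ queues in series during the time interval $(0,1]$, with Poisson arrivals of rate $u$ and with $\mathbf U'_{v_i}$ as the potential service times of queue $i$. Start the system in equilibrium. By Jackson's theorem (see \cite{Kelly}), the queue lengths $Q_i$ at time 1 are independent, with $\Prob(Q_i\geq j)=(u/\nu')^j$.

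Each customer who arrives and leaves within $(0,1]$ uses an increasing sequence of points, one from each $\mathbf U'_{v_i}$, and these sequences are disjoint. Every cut on this chain counts a point of each sequence. So it counts at least $A-\sum_iQ_i$ points, where $A$ is the Poisson$(u)$ number of arrivals.

Since $\log(\nu'/u)\geq y/\sqrt{\nu'}$, the sum $\sum_iQ_i$ is stochastically smaller than $\sqrt{\nu'}\,\Gamma/y$, where $\Gamma$ is Gamma$(h,1)$. Moreover $\Prob(\Gamma>y^2)\leq\Prob(\Gamma>h+\sqrt{2hx}+x)\leq e^{-x}$. Hence, outside an event of probability $2e^{-x}$,
$$A-\sum_iQ_i\geq u-\sqrt{2\nu x}-y\sqrt{\nu'}\geq\nu-2\sqrt{\nu h}-7\sqrt{\nu x}.$$
A union bound over the maximal chains and (\ref{domination}) complete the proof. \FIN

By (\ref{lowertail}),
$$\hat U:=\hat\pi_n+\sqrt{2\log(1/\alpha)/n}$$
is an upper confidence bound for $\pi(\bF)$ of level $1-\alpha$, whatever the distributions, the order and the sample size. Rejecting when $\hat U<\pi_0$ is therefore a level $\alpha$ test of
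\begin{equation}\label{test}
H_0:\pi(\bF)\geq\pi_0\qquad\mbox{vs}\qquad H_a:\pi(\bF)<\pi_0.
\end{equation}
Our main result says that, up to constants, no procedure does better.

\begin{Theo}\label{main}
Let $(V,\prec)$ be any finite partial order without isolated elements, let the samples be independent and of common size $n\geq1$, and put $r_n=\min(1,\sqrt{\Lambda/n})$.
\begin{itemize}
\item[a)] The level $\alpha$ test $\hat U<\pi_0$ has power at least $1-\alpha$ at every $\bF$ with
$$\pi(\bF)\leq\pi_0-19\sqrt{(\Lambda+\log(1/\alpha))/n}.$$
\item[b)] For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, with the following property. If $0<\pi_0\leq c_\varepsilon r_n$, then every level $\alpha$ test of (\ref{test}) has power at most $\alpha+\varepsilon$ at some ordered family of continuous d.f.'s.
\item[c)] There are universal constants $c,C>0$ such that, with the infimum taken over all estimators,
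$$c\,r_n\leq\inf_T\sup_{\bF}E_{\bF}|T-\pi(\bF)|\leq\sup_{\bF}E_{\bF}|\hat\pi_n-\pi(\bF)|\leq C\,r_n.$$
\end{itemize}
\end{Theo}

\noindent\textbf{Proof.} Counting the subsets of a longest chain gives $1+\calC\geq2^h-h\geq2^{h/2}$. So $h\leq3\Lambda$ and $\Lambda\geq\log2$. Also $k\leq2\calC$ and $m\leq\calC$, whence $2(k+m)\leq6\calC\leq e^{4\Lambda}$. Part a) follows from (\ref{uppertail}) with $x=4\Lambda+\log(1/\alpha)$, because $2\sqrt3+14+\sqrt2<19$. Integrating (\ref{lowertail}) and (\ref{uppertail}) gives the upper bound in c).

Part b) is proved in the Appendix. To deduce the lower bound in c), take $\pi_0=c_{1/4}r_n$. If $T$ had maximal risk at most $\pi_0/8$, the test $T<\pi_0/2$ would have level $1/4$ and power at least $3/4$ at every ordered family, contradicting b). \FIN

Since $m\leq\calC\leq m2^h$ and $h\leq3\Lambda$, the quantity $\Lambda$ is comparable to $h+\log m$. This makes it easy to evaluate for the usual designs.

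\begin{center}
\begin{tabular}{|l|c|}
\hline
Design & Order of $\Lambda$\\
\hline
$k-1$ treatments against a control & $\log k$\\
$k$ increasing doses & $k$\\
$h\geq2$ ordered groups of $w$ incomparable treatments & $h\log(2w)$\\
$d$ factors with $r\geq2$ levels each, product order & $rd\log(2d)$\\
\hline
\end{tabular}
\end{center}

For instance, a study with $k$ doses needs a total of order $k^2/\pi_0^2$ observations to guarantee order up to a small trimming $\pi_0$. An $r\times r$ layout with the same number $k=r^2$ of treatments needs order $k^{3/2}/\pi_0^2$. These are worst case statements, and particular ordered families can be easier to assess. We have not optimized the constants and we do not treat unequal sample sizes. The results concern the trimming index, not the normalized Wasserstein index also introduced in \cite{dBCM}.

\section{Appendix}

Here we prove Theorem \ref{main} b). We first construct a random array that contains an increasing path of large entries, although its mixed moments are close to those of an i.i.d. array of small entries. We then find in any partial order a random chain made of independent pieces that are hard to guess. Finally we combine the two to build the distributions.

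The first lemma is a version of the unpredictable paths of Benjamini, Pemantle and Peres \cite{BPP}, built as in H\"aggstr\"om and Mossel \cite{HM}. Their use in testing problems comes from \cite{ACHZ}.

\begin{Lemm}\label{paths}
Let $L\geq1$ be an integer, $\delta\in(0,1)$ and $g=\lfloor\log_2L\rfloor+1$. There are random integers $1\leq s_1<\cdots<s_L\leq(1+2\delta)L$ such that $\Prob(s_l=a)\leq1/(\delta L)$ for all $l,a$ and, for an independent copy $(s'_l)$,
$$E(1+x)^{\#\{l:\,s_l=s'_l\}}\leq(1-8g^2x/\delta)^{-1},\qquad0\leq x<\delta/(8g^2).$$
\end{Lemm}

\noindent\textbf{Proof.} With independent $U(0,1)$ variables $U$ and $U_{j,i}$, set
$$s_l=l+\Big\lfloor\delta LU+\frac\delta g\sum_{i=1}^l\sum_{j=0}^{g-1}U_{j,\lceil i/2^j\rceil}\Big\rfloor.$$
The range and monotonicity are clear, and the term $\delta LU$ gives the bound on $\Prob(s_l=a)$.

For $0\leq l<l+d\leq L$, the set $\{l+1,\ldots,l+d\}$ contains a dyadic block of length $2^j\geq d/4$. The variable attached to that block does not appear in $s_1,\ldots,s_l$, and it enters $s_{l+d}$ with coefficient $\delta2^j/g$. Thus
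$$\Prob(s_{l+d}=a\mid s_1,\ldots,s_l)\leq4g/(\delta d).$$
These bounds add up, over $d\leq L$, to at most $8g^2/\delta$. By successive conditioning, the expected number of $r$-element sets on which $s$ and $s'$ agree is at most $(8g^2/\delta)^r$. Multiply by $x^r$ and sum over $r\geq0$. \FIN

Fix $\tau\in(0,1/2]$. Let $\varphi_0=1,\varphi_1,\ldots$ be the orthonormal polynomials of the uniform law on $[0,\tau]$. They are rescaled Legendre polynomials, so there is an integer $b=b(\tau)$ with $|\varphi_d|\leq b^d$ on $[0,1]$.

For arrays $\theta$ of any given size, $\calB$ denotes the law under which the entries are i.i.d. uniform on $[0,\tau]$. A multi-index $\sigma$ assigns a degree to each entry. We write $|\sigma|$ for its total degree and $\varphi_\sigma(\theta)$ for the corresponding product of polynomials. For a law $\calA$ on arrays with entries in $[0,1]$, define
$$\hat\calA(\sigma)=\int\varphi_\sigma\,d\calA,\qquad\calE_\rho(\calA)=\sum_{\sigma\neq0}\rho^{|\sigma|}\hat\calA(\sigma)^2.$$
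Note that $\calE_\rho(\calB)=0$. We say that an array \emph{carries a path} if there are columns $\Delta_1<\Delta_2<\cdots$, one for each row, such that $\theta_{i,\Delta_i}=1$ for all $i$ and all the other entries lie in $[0,\tau]$.

\begin{Theo}\label{hidden}
There is $\rho=\rho(\tau)\in(0,1)$ such that, for every $q\geq1$, some law $\calA$ on the $q\times4q$ arrays that carry a path satisfies $\calE_\rho(\calA)\leq\tau^2$.
\end{Theo}

The point is that $\rho$ does not depend on $q$. Each scale of the construction costs a large factor in $\calE_\rho$, but doubles the degree below which all coefficients vanish. As in Newton schemes for analytic functions, the cost is then absorbed by a summable decrease of $\log\rho$.

\medskip
\noindent\textbf{Proof.} Put $R_0=1$, $\rho_0=1/(2b^2)$ and, for $j\geq0$,
$$\delta_j=2^{-j-3},\qquad L_j=2\delta_j^{-1}(3b^2R_j^2)^{2^{j+1}},\qquad R_{j+1}=L_jR_j,$$
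$$\kappa_j=32(\lfloor\log_2L_j\rfloor+1)^2/\delta_j,\qquad\rho_{j+1}=\rho_j\,\kappa_j^{-2^{-j}}.$$
With constants depending only on $\tau$, we have $\log(2R_{j+1})\leq C2^j\log(2R_j)$. Hence $\log\kappa_j\leq C'(j+1)^2$, and $\rho_j$ decreases to some $\rho_\infty>0$.

We construct laws $\calA_j$ on arrays that carry a path, with $R_j$ rows and at most $R_j\prod_{i<j}(1+2\delta_i)\leq2R_j$ columns, such that
\begin{equation}\label{induction}
\hat\calA_j(\sigma)=0\ \mbox{ for }0<|\sigma|<2^j,\qquad\calE_{\rho_j}(\calA_j)\leq1.
\end{equation}
For $j=0$ take the single entry 1, for which $\calE_{\rho_0}\leq\sum_{d\geq1}(\rho_0b^2)^d=1$. Given $\calA_j$, observe that (\ref{induction}) implies
\begin{equation}\label{small}
x:=\calE_{\rho_{j+1}}(\calA_j)\leq(\rho_{j+1}/\rho_j)^{2^j}=1/\kappa_j.
\end{equation}
Define
$$Q=\sum_{0<|\sigma|<2^{j+1}}\hat\calA_j(\sigma)\varphi_\sigma.$$
The sum has at most $(3R_j^2)^{2^{j+1}}$ terms, so $|Q|\leq(3b^2R_j^2)^{2^{j+1}}=\delta_jL_j/2$. Also $\int Q\,d\calB=0$.

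Arrange blocks of the size of $\calA_j$ in $L_j$ block rows and $\lfloor(1+2\delta_j)L_j\rfloor$ block columns. Draw $(s_l)$ from Lemma \ref{paths}, with parameters $L_j$ and $\delta_j$. For a block $z$, let $\xi_z$ be the indicator that $z$ is one of the blocks $(l,s_l)$, and let $\mu_z=E\xi_z\leq1/(\delta_jL_j)\leq1/2$. Given $(s_l)$, fill the blocks independently with the laws
$$\calA_j\quad\mbox{if }\xi_z=1,\qquad\qquad\Big(1-\frac{\mu_z}{1-\mu_z}\,Q\Big)d\calB\quad\mbox{if }\xi_z=0.$$
The second is a probability by the bound on $Q$, and its entries lie in $[0,\tau]$. So the resulting array carries a path. Let $\calA_{j+1}$ be its law.

Write a multi-index as $\sigma=(\sigma_z)$, and let $S=\{z:\sigma_z\neq0\}$. Then
\begin{equation}\label{coefficients}
\hat\calA_{j+1}(\sigma)=\prod_{z\in S}\hat\calA_j(\sigma_z)\cdot E\prod_{z\in S}\zeta_z,\qquad
\zeta_z=\begin{cases}\dfrac{\xi_z-\mu_z}{1-\mu_z}&\mbox{if }|\sigma_z|<2^{j+1},\\[2mm] \xi_z&\mbox{otherwise.}\end{cases}
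\end{equation}
Suppose $0<|\sigma|<2^{j+1}$. If $S$ has one element, the expectation in (\ref{coefficients}) vanishes. If it has more, some $z\in S$ has $|\sigma_z|<2^j$, and the first factor vanishes. This gives the first half of (\ref{induction}) for $j+1$.

For the second half we use $|\zeta_z|\leq\xi_z+2\mu_z$. With an independent copy $\xi'$ of $\xi$, (\ref{coefficients}) gives
$$1+\calE_{\rho_{j+1}}(\calA_{j+1})\leq\sum_Sx^{|S|}\Big(E\prod_{z\in S}(\xi_z+2\mu_z)\Big)^2=E\prod_z\big(1+x(\xi_z+2\mu_z)(\xi'_z+2\mu_z)\big).$$
Each of $\sum_z\xi_z\mu_z$, $\sum_z\xi'_z\mu_z$ and $\sum_z\mu_z^2$ is at most $1/\delta_j$. By Lemma \ref{paths} and (\ref{small}), the last expectation is at most
$$e^{8x/\delta_j}E(1+x)^{\sum_z\xi_z\xi'_z}\leq\tfrac43e^{1/4}<2.$$
This completes the induction.

Now let $R_j\leq q<R_{j+1}$. Repeat the step above with $L=\lceil q/R_j\rceil\leq L_j$ block rows, this time filling the blocks off the path with $\calB$. Formula (\ref{coefficients}) holds with $\zeta_z=\xi_z$, and the same estimate gives $\calE_{\rho_\infty}\leq1$. The array has between $q$ and $2q$ rows and at most $4q$ columns. Deleting the surplus rows and adding independent columns with law $\calB$ does not increase $\calE_{\rho_\infty}$. The theorem follows with $\rho=\tau^2\rho_\infty$. \FIN

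We turn to the partial order. Let $\rk(v)\in\{1,\ldots,h\}$ be the number of elements of a longest chain ending at $v$, so that $u\prec v$ implies $\rk(u)<\rk(v)$. A \emph{level} is the set of all elements of a given rank. The maximization in the next proof adapts the usual way of extracting a spread subfamily from a set system (see \cite{ALWZ}).

\begin{Lemm}\label{structure}
For each $p\geq1$ there are $c_p\in(0,1]$ and $C_p<\infty$ such that every $(V,\prec)$ admits
\begin{itemize}
\item levels $A_1,\ldots,A_\ell$ of increasing rank, with $\ell\geq2$, and integer weights $w_r\geq0$ with $N:=\sum_rw_r\geq c_p\Lambda$;
\item disjoint intervals $J_1<\cdots<J_q$ of $\{1,\ldots,\ell\}$, outside which $w_r=0$, with $W_i:=\sum_{r\in J_i}w_r\geq1$;
\item a random chain $\gamma_1\prec\cdots\prec\gamma_\ell$, $\gamma_r\in A_r$, whose restrictions to the $J_i$ are independent and whose other coordinates are deterministic,
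\end{itemize}
with the following property. If $\gamma'$ is an independent copy of $\gamma$ and $O_i=\sum_{r\in J_i}w_r\mathbf 1\{\gamma_r=\gamma'_r\}$, then
\begin{equation}\label{overlap}
Ee^{O_i/32}-1\leq C_pW_i^{-p},\qquad i=1,\ldots,q.
\end{equation}
\end{Lemm}

\noindent\textbf{Proof.} Let $K$ be a large constant depending only on $p$. If $\Lambda\leq Kh$, take a fixed longest chain, with $w_r=1$ and $J_r=\{r\}$. Assume then that $\Lambda>Kh$.

There are at most $2^h$ sets of ranks. So for some set of $\ell\geq2$ ranks, the family $\calG_0$ of chains having exactly these ranks satisfies $\lambda:=\log|\calG_0|\geq\Lambda/2$. In particular $\lambda/\ell\geq K/2$. Let $A_1,\ldots,A_\ell$ be the corresponding levels.

For $\gamma\in\calG_0$, let $n_r$ be the number of members of $\calG_0$ that share its first $r$ coordinates, and put $a_r=1+\lfloor\log(n_{r-1}/n_r)\rfloor$. The $a_r$ are positive integers with sum at most $\lambda+\ell$. There are at most $(e(1+\lambda/\ell))^\ell\leq e^{\lambda/4}$ such vectors, if $K$ is large. Hence some subfamily $\calG$ with $|\calG|\geq e^{3\lambda/4}$ has a common vector $(a_r)$. Within $\calG$, the first $r-1$ coordinates leave at most $e^{a_r}$ choices for the $r$-th, since each choice has $n_r>e^{-a_r}n_{r-1}$.

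Write $a(S)=\sum_{r\in S}a_r$. A set $S\subset\{1,\ldots,\ell\}$ splits its complement into $|S|+1$ intervals, possibly empty, which we call gaps. Define
$$\Psi(S)=\frac{a(S)}{16}+\sum_{\mathrm{gaps}\ J}\Big(1+(p+4)\log(1+a(J))\Big).$$
By concavity of the logarithm, for $K$ large,
$$0\leq\Psi(S)\leq\frac{\lambda+\ell}{16}+(\ell+1)\big(1+(p+4)\log(2+\lambda/\ell)\big)\leq\frac\lambda4.$$
Choose $S$, and values for the coordinates in $S$, to maximize $|\calG^*|e^{\Psi(S)}$, where $\calG^*$ is the set of members of $\calG$ taking those values. Comparison with $S=\emptyset$ gives $|\calG^*|\geq e^{\lambda/2}$. On the other hand $|\calG^*|\leq e^{a(S^c)}$. Therefore $a(S^c)\geq\lambda/2$.

Let $J_1<\cdots<J_q$ be the nonempty gaps. The random chain $\gamma$ takes the chosen values on $S$. On each $J_i$, independently, it is distributed as the restriction of a uniform element of $\calG^*$. It is a chain because different gaps are separated by fixed coordinates.

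Fix a nonempty gap $J=J_i$ and put $G=a(J)$. Call $r\in J$ \emph{central} if $a(J\cap[1,r])$ and $a(J\cap[r,\ell])$ are both at least $G/3$. Set $w_r=a_r$ for the central indices of every gap, and $w_r=0$ otherwise. Then $G/3\leq W_i\leq G$, and $N\geq\lambda/6\geq\Lambda/12$.

Let $T$ be a set of $t\geq1$ central indices of $J$. It splits $J$ into gaps with $a$-weights $G_0,\ldots,G_t$. By maximality, any given values of the coordinates in $T$ have probability at most $e^{\Psi(S)-\Psi(S\cup T)}$. Thus
\begin{equation}\label{term}
e^{a(T)/32}\,\Prob(\gamma=\gamma'\mbox{ on }T)\leq e^{-a(T)/32-t}(1+G)^{p+4}\prod_{j=0}^t(1+G_j)^{-(p+4)}.
\end{equation}
Since $\min T$ is central, $G_0+a_{\min T}\geq G/3$, and so
$$e^{-a_{\min T}/64}(1+G_0)^{-(p+2)}\leq C(1+G)^{-(p+2)},$$
with $C$ depending only on $p$. The same holds for $\max T$ and $G_t$. As $2a(T)\geq a_{\min T}+a_{\max T}$, the right side of (\ref{term}) is at most
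$$C^2(1+G)^{-p}\,e^{-t}\prod_{j=0}^{t-1}(1+G_j)^{-2}.$$
The nonnegative integers $G_0,\ldots,G_{t-1}$ determine $T$, and $\sum_{j\geq1}j^{-2}<2$. So the sum of (\ref{term}) over all $T$ is at most $C^2(1+G)^{-p}\sum_{t\geq1}(2/e)^t$. This sum bounds $Ee^{O_i/32}-1$, as we see by taking for $T$ the set of central indices where $\gamma$ and $\gamma'$ agree. \FIN

\noindent\textbf{Proof of Theorem \ref{main} b).} Put $\tau=\varepsilon/16$, take $\rho$ from Theorem \ref{hidden}, and apply Lemma \ref{structure} with $p=1+\log_2(1/\rho)$. One of $w_1,w_\ell$ is at most $N/2$. The testing problem is unchanged if we reverse $\prec$ and reflect the real line. So, replacing $\rk$ by $-\rk$ in that case, we may assume $w_\ell\leq N/2$.

Choose $\beta\in(0,\rho/2]$ with $4C_p\beta\rho^{-3}\leq1$. Since $k\leq2e^\Lambda$, there is $K'\geq2$, depending only on $\tau$, such that $\nu:=K'\max(n,\Lambda)$ satisfies $ke^{-\nu/8}\leq\tau$. Set
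$$\eta=\sqrt{c_p\beta\Lambda/(3\nu)}\leq1.$$
Then $\eta/192=c_\varepsilon r_n$ for a constant $c_\varepsilon$ depending only on $\varepsilon$. This is the constant of the statement.

\medskip
\noindent\emph{Step 1: the distributions.} For $i\leq q$ put $x_i=2(W_1+\cdots+W_{i-1})+W_i$. For $1\leq j\leq\lceil4q/W_i\rceil$, the \emph{cell} $(i,j)$ has the interval
$$I_{ij}=(x_i+(j-1)W_i,\ x_i+jW_i]\subset(0,6N].$$
Split $I_{ij}$, from left to right, into intervals $I_{ijr}$ of lengths $w_r$, $r\in J_i$. Let $\chi_{ijr}$ equal $-1$ on the left half of $I_{ijr}$, $1$ on its right half and $0$ elsewhere.

Each cell receives an amplitude $\vartheta_{ij}\in[0,1]$, chosen in Step 2. Independently of the amplitudes and of the other cells, it also receives a copy $\gamma^{ij}$ of the restriction of $\gamma$ to $J_i$. Put
$$f_v=\sum_j\vartheta_{ij}\mathbf 1\{\gamma^{ij}_r=v\}\chi_{ijr}\quad\mbox{if }v\in A_r,\ r\in J_i,\qquad f_v=0\quad\mbox{for all other }v,$$
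$$S_v=\frac{\tau\eta}{24N}\sum_{r:\ \rk(A_r)<\rk(v)}w_r.$$
Let $P_v$ have density $\frac14-S_v$ on $(-1,0]$, density $(1+\eta f_v)/(12N)$ on $(0,6N]$, and density $\frac14+S_v$ on $(6N,6N+1]$. For $0\leq t\leq6N$,
\begin{equation}\label{df}
F_v(t)=\frac14+\frac t{12N}-S_v-D_v(t).
\end{equation}
Here $D_v\geq0$ is a sum of tents with disjoint supports. It has a tent on $I_{ijr}$, of height $\eta\vartheta_{ij}w_r/(24N)$, whenever $\gamma^{ij}_r=v$.

If all amplitudes are at most $\tau$, then $u\prec v$ implies $S_v-S_u\geq\sup_tD_u(t)$. By (\ref{df}), and linearity on the two end intervals, the family is then ordered.

\medskip
\noindent\emph{Step 2: the two priors.} Let $\theta$ be a $q\times4q$ array drawn from $\calB$, or from the law $\calA$ of Theorem \ref{hidden}. Assign the entry $\theta_{ia}$ to the cell $(i,\lceil a/W_i\rceil)$, so that a cell in row $i$ has at most $W_i$ entries. Put $m_i=1+\lceil\log_2W_i\rceil$.

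Given $\theta$, choose the amplitudes independently. The amplitude $\vartheta_{ij}$ equals each entry $\theta_{ia}$ of its cell with probability $(1-\tau)\theta_{ia}^{m_i}$, and equals $0$ with the remaining probability. This is well defined, because the entries in $[0,\tau]$ contribute at most $W_i\tau^{m_i}\leq\tau$ and at most one entry equals 1.

Under $\calB$ the family $\bF$ is always ordered. We claim that under $\calA$
\begin{equation}\label{violation}
\Prob\big(\pi(\bF)\geq\eta/192\big)\geq1-4\tau.
\end{equation}
Let $(i,j_i)$ be the cell of the entry $\theta_{i,\Delta_i}=1$. Its interval has length $W_i$ and contains $x_i+\Delta_i$. Since $x_i+W_i=x_{i+1}-W_{i+1}$ and $\Delta_i$ increases, the intervals $I_{ij_i}$ are disjoint and arranged from left to right. The pieces $\gamma^{ij_i}$, together with the deterministic coordinates, form a chain $v_1\prec\cdots\prec v_\ell$.

Define $t_1\leq\cdots\leq t_{\ell-1}$ as follows. If $w_r>0$ and $r\in J_i$, let $t_r$ be the midpoint of $I_{ij_ir}$. If $w_r=0$, repeat the preceding point, or take $0$ if $r=1$. The only tent of $D_{v_{r+1}}$ whose amplitude can exceed $\tau$ lies to the right of $t_r$, so $D_{v_{r+1}}(t_r)\leq\tau\eta w_{r+1}/(24N)$. Let $W^*$ be the sum of the $W_i$ for which $\vartheta_{ij_i}\neq1$. By Proposition \ref{formula}, (\ref{mass}) and (\ref{df}),
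$$\pi(\bF)\geq\sum_{r<\ell}\big(D_{v_r}(t_r)-D_{v_{r+1}}(t_r)\big)-(S_{v_\ell}-S_{v_1})\geq\frac\eta{24N}\big(N-w_\ell-W^*-2\tau N\big).$$
As $EW^*=\tau N$, we have $W^*\leq N/4$ with probability at least $1-4\tau$. Together with $w_\ell\leq N/2$ and $\tau\leq1/16$, this gives (\ref{violation}).

\medskip
\noindent\emph{Step 3: the likelihood of one cell.} Suppose for now that we observe independent Poisson processes with intensities $\nu P_v$. The data of the cell $(i,j)$ are the points in $I_{ij}$ of the treatments in $\bigcup_{r\in J_i}A_r$. Given $\theta$, the data of different cells are independent. The remaining observations are independent of them and have a fixed law.

Fix a cell, and let $E_0$ denote expectation when its amplitude is zero. The likelihood ratio of amplitude $x$ against amplitude zero is
$$Z_x=E_\gamma\prod_{r\in J_i}\ \prod_{y\ \mathrm{observed\ for}\ \gamma_r}\big(1+\eta x\chi_{ijr}(y)\big)=1+\sum_{s\geq1}x^sz_s,$$
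where $E_\gamma$ averages over the hidden piece of chain. For each realization of the data this is a polynomial in $x$. The exponential formula for Poisson processes gives
$$E_0Z_xZ_{x'}=E\exp\Big(\frac{\nu\eta^2}{12N}\,xx'\,O_i\Big),\qquad\mbox{where }\ \frac{\nu\eta^2}{12N}\leq\frac\beta{32}.$$
We may compare coefficients, since $\sum_s|z_s|$ is at most $2$ raised to the number of points. We find that the $z_s$ are centered and orthogonal under $E_0$, and (\ref{overlap}) yields
\begin{equation}\label{chaos}
E_0z_s^2\leq\beta^s\,\frac{E(O_i/32)^s}{s!}\leq C_pW_i^{-p}\beta^s.
\end{equation}

Given $\theta$, the likelihood ratio of the cell is $1+\sum_a\psi(\theta_{ia})$, where the sum runs over its entries and
$$\psi(x)=(1-\tau)x^{m_i}(Z_x-1)=\sum_{d\geq0}\psi_d\,\varphi_d(x),\qquad\psi_d=(1-\tau)\sum_{s\geq1}\langle x^{m_i+s},\varphi_d\rangle z_s.$$
The inner product is that of the uniform law on $[0,\tau]$. Let $\bar Z$ be the average of this likelihood ratio under $\calB$. Since the amplitude is then zero with probability at least $1-\tau$, we have $\bar Z\geq1/2$. The density of the cell's data given $\theta$, with respect to their marginal law under $\calB$, is therefore
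\begin{equation}\label{cell}
1+\sum_a\sum_{d\geq1}\varphi_d(\theta_{ia})\,g_d,\qquad g_d=\psi_d/\bar Z.
\end{equation}
Writing $E_{\calB}$ for expectation under that marginal law, we have $E_{\calB}g_d=E_0\psi_d=0$ and $E_{\calB}g_d^2\leq2E_0\psi_d^2$.

The inner product $\langle x^{m_i+s},\varphi_d\rangle$ vanishes for $d>m_i+s$, and its squares add up over $d$ to at most 1. Using (\ref{chaos}) and $\rho^{-m_i}\leq\rho^{-2}W_i^{p-1}$, we obtain
\begin{equation}\label{contraction}
\sum_a\sum_{d\geq1}\rho^{-d}E_{\calB}g_d^2\leq2W_i\sum_{s\geq1}\rho^{-m_i-s}E_0z_s^2\leq4C_p\beta\rho^{-3}\leq1.
\end{equation}

\medskip
\noindent\emph{Step 4: conclusion.} Let $\mathbb Q_{\calA}$ and $\mathbb Q_{\calB}$ be the marginal laws of all the Poisson data under the two priors. The cells are independent under $\mathbb Q_{\calB}$.

For each cell, define a linear map from the $\ell^2$ space of multi-indices on its entries to the $L^2$ space of its data under $\mathbb Q_{\calB}$. The basis vector of the zero multi-index goes to the constant 1. That of degree $d\geq1$ at a single entry goes to $\rho^{-d/2}g_d$. All other basis vectors go to 0. Since the $g_d$ are orthogonal to the constants, (\ref{contraction}) shows that this map has norm at most 1.

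The tensor product of these maps also has norm at most 1. Multiplying (\ref{cell}) over the cells and integrating with respect to $\calA$, we see that it sends the vector $(\rho^{|\sigma|/2}\hat\calA(\sigma))_\sigma$ to $d\mathbb Q_{\calA}/d\mathbb Q_{\calB}$. Hence
$$\int\Big(\frac{d\mathbb Q_{\calA}}{d\mathbb Q_{\calB}}\Big)^2d\mathbb Q_{\calB}\leq1+\calE_\rho(\calA)\leq1+\tau^2,$$
and the total variation distance between $\mathbb Q_{\calA}$ and $\mathbb Q_{\calB}$ is at most $\tau$.

Finally, let $\phi$ be a level $\alpha$ test of (\ref{test}), with $\pi_0\leq\eta/192$. Define a test $\tilde\phi$ on the Poisson data as follows. If every treatment has at least $n$ points, apply $\phi$ to $n$ points drawn at random without replacement from each. Otherwise put $\tilde\phi=0$. The second case has probability at most $ke^{-\nu/8}\leq\tau$, so
$$E_{\bF}\phi-\tau\leq E_{\bF}\tilde\phi\leq E_{\bF}\phi\qquad\mbox{for every }\bF.$$
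By (\ref{violation}), $\int\tilde\phi\,d\mathbb Q_{\calA}\leq\alpha+4\tau$. The average of $E_{\bF}\phi$ over the ordered families generated by $\calB$ is thus at most
$$\int\tilde\phi\,d\mathbb Q_{\calB}+\tau\leq\alpha+6\tau<\alpha+\varepsilon.$$
One of these families has power at most $\alpha+\varepsilon$, and all of them consist of continuous d.f.'s. \FIN

\end{document}
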